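\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\CC}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\im}{\operatorname{Im}}

\title{Sampling the mean of a multiscale function\\ and the lonely runner problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f^\epsilon(x)=f(x,x/\epsilon)$, $x\in\RR$, where $f$ is bandlimited to $[-N,N]$ in the slow variable and has a finite set $\pm\M$ of nonzero harmonics in the periodic variable. We ask how far the sampling density can fall below the Landau rate when only the mean over the periodic variable is wanted. As $\epsilon\to0$, the best uniform grid has density $2N/\kappa$, where $\kappa$ is the lonely runner gap of $\M$. Our main result concerns averaging with positive weights and the ideal low-pass kernel on arbitrary grids. At any fixed density below $2N\min\{1/\kappa,4\}$, the worst-case error is bounded away from zero, uniformly in $\epsilon$. The number $4$ is sharp: a grid with four points per cell can beat every uniform grid by an arbitrarily large factor. When $\M$ is an arithmetic progression, we prove the lower bound $2N/\kappa$ for every stable recovery method, with no restriction on $\kappa$. For the harmonics $1,\dots,M$ studied by Engquist and Frederick this density is $2N(M+1)$, against the Landau rate $2N(2M+1)$.
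\end{abstract}

\section{Introduction}

A direct simulation of a system that oscillates on a scale $\epsilon\ll1$ needs of the order of $\epsilon^{-1}$ unknowns per unit length. The heterogeneous multiscale method (HMM) \cite{AEEV,ET} avoids this cost by resolving the oscillation only in small cells attached to a coarse mesh.

Engquist and Frederick \cite{EF} explained such meshes through sampling theory. A bandlimited function $f(x,x/\epsilon)$ with harmonics $|m|\le M$ occupies $2M+1$ frequency bands. They showed that it is stably determined by clusters of $2M+1$ points, at the smallest density that Landau's theorem \cite{Landau} permits. If the whole function is to be reconstructed, their density cannot be lowered.

A macroscale solver, however, uses only the mean of $f$ over the fast variable. The other bands may then alias onto one another, and Landau's bound no longer applies. Our goal is to find the bound that replaces it.

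For uniform grids the answer is given by the quantity $\kappa$ from the lonely runner problem. Nonuniform grids with variable weights have infinitely many more parameters. Our main result, Theorem~\ref{thm:main}, says that for averaging with positive weights these parameters give no gain in the limit $\epsilon\to0$, for any set of harmonics, while the density is below four times the macroscale Nyquist rate. Theorem~\ref{thm:four} shows that at four times that rate the gain can be arbitrarily large. Theorem~\ref{thm:AP} finds the critical density for all stable methods when the harmonics form an arithmetic progression, as they do in \cite{EF}. We work in one space dimension.

In \S\ref{sec:avg} we describe the averaging problem, and \S\ref{sec:bg} recalls the relevant sampling theory. The results are stated in \S\ref{sec:main}. The grids are constructed in \S\ref{sec:grids}, the lower bounds are proved in \S\ref{sec:lower}, and \S\ref{sec:conc} lists what remains open.

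\section{Averages in multiscale computation}\label{sec:avg}

Write $e(t)=e^{2\pi it}$ and $\TT=\RR/\ZZ$. Let $\|t\|$ be the distance from $t$ to $\ZZ$, and let $\|\cdot\|_2$ be the norm of $L^2(\RR)$. Let $\B$ be the space of $c\in L^2(\RR)$ whose Fourier transform $\hat c(\xi)=\int c(x)e(-x\xi)\,dx$ vanishes outside $[-N,N]$.

Fix a set $\M$ of $n\ge1$ positive integers and put $\pm\M=\M\cup(-\M)$. We consider the functions
\begin{equation}\label{eq:f}
f^\epsilon(x)=c_0(x)+\sum_{m\in\pm\M}c_m(x)\,e(mx/\epsilon),\qquad c_m\in\B,\quad 0<2N\epsilon<1 .
\end{equation}
The terms have disjoint spectra. The \emph{mean}, or homogenized part, of $f^\epsilon$ is $\bar f=c_0$. The class in \cite{EF} is the case $\M=\{1,\dots,M\}$.

\begin{example}[Force estimation in HMM]
In HMM for an oscillatory differential equation \cite{ET}, the effective force is estimated by summing microscale values of the force against quadrature weights and an averaging kernel. If the force along the solution has the form \eqref{eq:f}, the target is $\bar f$. The other coefficients are never used, and the cost is the number of force evaluations per unit time.
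\end{example}

A \emph{grid} is a set $X\subset\RR$ with a bounded number of points in each interval of length one. The following is the bandlimited model of the averaging step.

\begin{definition}
An \emph{averaging rule} is a grid $X$ with bounded positive weights $w=(w_x)_{x\in X}$. Its output is
\[
Af^\epsilon(t)=\sum_{x\in X}w_xf^\epsilon(x)\,\frac{\sin 2\pi N(t-x)}{\pi(t-x)} .
\]
Its \emph{error} $E(X,w)$ is the supremum of $\|Af^\epsilon-\bar f\|_2/\|f^\epsilon\|_2$ over the nonzero functions \eqref{eq:f}. The rule is \emph{exact} if $E(X,w)=0$.
\end{definition}

The series converges in $\B$ by the Plancherel--P\'olya inequality. We also use a notion that places no restriction on the method of recovery.

\begin{definition}
A grid $X$ \emph{determines the mean} if there is a constant $C$ such that every function \eqref{eq:f} satisfies
\begin{equation}\label{eq:stable}
\|\bar f\|_2^2\le C\sum_{x\in X}|f^\epsilon(x)|^2 .
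\end{equation}
\end{definition}

The grid of an exact rule determines the mean.

\section{Sampling theory for multiband functions}\label{sec:bg}

We measure density in units of the macroscale Nyquist rate $2N$.

\begin{definition}
The \emph{rate} of a grid is its normalized lower Beurling density,
\[
\rho(X)=\frac1{2N}\lim_{r\to\infty}\inf_{t\in\RR}\frac{\#(X\cap[t,t+r])}{r}.
\]
\end{definition}

By Landau's theorem \cite{Landau}, stable recovery of all of $f^\epsilon$ requires $\rho(X)\ge2n+1$. Periodic nonuniform sampling at the Landau rate goes back to Kohlenberg \cite{Kohlenberg}. In \cite{EF} the rate $2M+1$ is attained on the sets $\{j\Delta x+k\delta x: j\in\ZZ,\ 0\le k\le 2M\}$.

An exact rule makes the samples of $\bar f$ orthogonal to those of $f^\epsilon-\bar f$. The closest earlier work known to us concerns a similar requirement, namely that weighted sampling be an isometry. Huang \cite{Huang1} expresses the least density for an isometry as an infinite linear program and derives lower bounds of Delsarte type. In \cite{Huang2} he evaluates it for two equal intervals at every separation.

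The quantity that governs our problem comes from Diophantine approximation.

\begin{definition}
The \emph{lonely runner gap} of $\M$ is
\[
\kappa=\kappa(\M)=\max_{\alpha\in\TT}\ \min_{m\in\M}\|m\alpha\| .
\]
\end{definition}

The lonely runner conjecture of Wills \cite{Wills} and Cusick \cite{Cusick} is the inequality $\kappa\ge1/(n+1)$. We use only the classical fact that $\kappa\ge1/4$ when $n\le3$ \cite{BW}.

\section{Main results}\label{sec:main}

Lemma~\ref{lem:uniform} below shows that the least rate of a uniform grid that determines the mean tends to $1/\kappa$ as $N\epsilon\to0$. The main theorem compares this with all grids and all positive weights.

\begin{theorem}\label{thm:main}
Let $\M$ be a finite nonempty set of positive integers, and let
\[
\rho<\min\{1/\kappa(\M),\,4\}.
\]
There is $\eta>0$, depending only on $\M$ and $\rho$, such that for all $N$ and $\epsilon$ every averaging rule with $\rho(X)\le\rho$ has $E(X,w)\ge\eta$.

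Conversely, if $2N\epsilon<\kappa$, there is an exact rule on a uniform grid with $\rho(X)\le1/(\kappa-2N\epsilon)$.
\end{theorem}

Thus, whenever $\kappa\ge1/4$, the critical rate of averaging rules in the limit $N\epsilon\to0$ is exactly $1/\kappa$. This covers every set of at most three harmonics. The number $4$ cannot be increased.

\begin{theorem}\label{thm:four}
{\rm(i)} For every $L$ there is a finite set $\M$ with $1/\kappa(\M)\ge L$ that has an exact rule, with equal weights, on four translates of a uniform grid. The rate is at most $4/(1-2N\epsilon)$, and it equals $4$ if $1/(2N\epsilon)$ is an integer.

{\rm(ii)} Every set of $n$ harmonics has an exact rule on at most $n+1$ translates of a uniform grid, with rate at most $(n+1)/(1-2N\epsilon)$.
\end{theorem}

Part (ii) gives, for clustered grids, the rate that the lonely runner conjecture asserts for uniform ones. For progressions, the lower bound needs neither positivity nor the restriction to rates below $4$.

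\begin{theorem}\label{thm:AP}
Let $\M=\{a,a+h,\dots,a+(n-1)h\}$ with $a,h\ge1$ coprime, and let $p=2a+(n-1)h$. For all $N$ and $\epsilon$, every grid that determines the mean satisfies
\[
\rho(X)\ \ge\ \frac1{\kappa(\M)}=
\begin{cases}
2p/(p-n+1), & h\text{ odd},\\
2, & h\text{ even}.
\end{cases}
\]
\end{theorem}

The value of $\kappa$ here is known from the study of sets with missing differences; see \cite{GT}. The new assertion is the bound for arbitrary grids.

For $\M=\{1,\dots,M\}$ the bound is $M+1$. It is attained by the trapezoidal rule in each cell when $1/(2N\epsilon)$ is an integer. So the clusters of \cite{EF} can be reduced from $2M+1$ to $M+1$ points, and no other grid does better. For $\M=\{a,\dots,2a\}$ the Landau rate is $2a+3$, and a quadrature formula that is exact on one period needs $a+2$ nodes, by the Vandermonde determinant. The critical rate is $3$.

Theorem~\ref{thm:main} also solves the isometry problem of \cite{Huang2} for three equal bands with commensurable spacings, in the limit of wide separation.

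\begin{corollary}\label{cor:three}
Let $\lambda_1<\lambda_2<\lambda_3$ be integers and let $\M$ be the set of their positive differences. Consider the grids that carry positive weights with $\sum_x w_x|g(x)|^2=\|g\|_2^2$ for all $g\in L^2(\RR)$ with spectrum in $\bigcup_i(\lambda_i/\epsilon+[-N,N])$. If $2N\epsilon<\kappa(\M)$, the infimum of their rates lies between $1/\kappa$ and $1/(\kappa-2N\epsilon)$.
\end{corollary}

For instance, the centers $0,1,4$ give $\kappa=2/7$. The limiting rate is $7/2$, while the Landau rate is $3$.

\begin{remark}
Bounds of Delsarte or Haemers \cite{Haemers} type are also lower bounds for the reciprocal density of a set of integers with no difference in $\M$. No bound with that property can give Theorem~\ref{thm:main}. Indeed, the construction of K\v r\'\i\v z \cite{Kriz} yields finite sets $\M$ for which one such set has density arbitrarily close to $1/2$, although $\ZZ$ is not a union of four such sets. Then $\kappa<1/4$, since otherwise we could sort the integers $j$ by the quarter of $\TT$ containing $j\alpha$. For these $\M$ such bounds give about $2$, and Theorem~\ref{thm:main} gives $4$.
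\end{remark}

\section{Uniform and nonuniform sampling strategies}\label{sec:grids}

For an averaging rule, $m\in\pm\M\cup\{0\}$ and $c,c'\in\B$, put
\[
B_m(c,c')=\sum_{x\in X}w_x\,c(x)\overline{c'(x)}\,e(mx/\epsilon)-\delta_{m0}\langle c,c'\rangle .
\]
The kernel in $A$ is the reproducing kernel of $\B$, so $\langle Af^\epsilon-\bar f,c'\rangle=\sum_mB_m(c_m,c')$. Hence
\begin{equation}\label{eq:B}
|B_m(c,c')|\le E(X,w)\,\|c\|_2\|c'\|_2 ,
\end{equation}
and the rule is exact if and only if all the $B_m$ vanish. By polarization, the isometry in Corollary~\ref{cor:three} is equivalent to the same condition, and it forces the weights to be bounded. The corollary therefore follows from Theorem~\ref{thm:main} and the bound $\kappa\ge1/4$.

\begin{lemma}\label{lem:uniform}
A uniform grid that determines the mean has rate at least $1/\kappa$. If $2N\epsilon<\kappa$, there is an exact rule on a uniform grid of rate at most $1/(\kappa-2N\epsilon)$.
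\end{lemma}

\begin{proof}
Let $X=s+\Delta x\,\ZZ$. For some $m\in\M$ we have $m/\epsilon=l/\Delta x+\xi$ with $l\in\ZZ$ and $|\xi|\le\kappa/\Delta x$. If $\rho(X)<1/\kappa$, then $|\xi|<2N$, so there is $c\ne0$ such that $c$ and $c\,e(\xi\,\cdot)$ both lie in $\B$. The function $c(x)e(mx/\epsilon)-e(ls/\Delta x)\,c(x)e(\xi x)$ vanishes on $X$ and has nonzero mean.

For the second statement, let $\alpha$ attain $\kappa$. Let $\Delta x$ be the largest element of $\epsilon(\alpha+\ZZ)$ that does not exceed $\kappa/(2N)$, so that $2N\Delta x>\kappa-2N\epsilon$. Take $X=\Delta x\,\ZZ$ and $w_x=\Delta x$. The Fourier transform of $c\,\overline{c'}$ vanishes outside $(-2N,2N)$. Each $m/\epsilon$ with $m\in\pm\M$ is at distance at least $2N$ from $\ZZ/\Delta x$, and $1/\Delta x\ge2N$. Poisson summation gives $B_m=0$ for all $m$.
\end{proof}

The next lemma turns a quadrature formula on one period into a clustered grid.

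\begin{lemma}\label{lem:cell}
Let $y_1,\dots,y_q\in[0,1)$ be distinct. Let $\omega_1,\dots,\omega_q>0$ have sum one and satisfy $\sum_l\omega_le(my_l)=0$ for all $m\in\M$. Let $\Delta x$ be the largest multiple of $\epsilon$ not exceeding $1/(2N)$. Then the weights $\omega_l\Delta x$ on the sets $\epsilon y_l+\Delta x\,\ZZ$ form an exact rule of rate $q/(2N\Delta x)\le q/(1-2N\epsilon)$.
\end{lemma}

\begin{proof}
On the $l$th set we have $e(mx/\epsilon)=e(my_l)$, and $\Delta x\sum c(x)\overline{c'(x)}=\langle c,c'\rangle$ by Shannon's theorem. Summing over $l$ gives $B_m=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:four}}

(i) Let $Q\ge\max\{L,2\}$ be a power of two. Let $\M_\infty$ consist of the positive odd integers and their multiples by $Q$. These are the harmonics of two square waves with periods $\epsilon$ and $\epsilon/Q$. For the four nodes $\{0,\frac12\}+\{0,\frac1{2Q}\}$,
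\[
\sum_l e(my_l)=\bigl(1+e(\tfrac m2)\bigr)\bigl(1+e(\tfrac m{2Q})\bigr)=0,\qquad m\in\M_\infty .
\]
Thus Lemma~\ref{lem:cell} applies to every finite subset of $\M_\infty$.

We claim that for each $\alpha$ there is $m\in\M_\infty$ with $\|m\alpha\|<1/Q$. If $\alpha$ is irrational, its odd multiples are dense in $\TT$. Let $\alpha=b/q$ in lowest terms. If $2Q$ does not divide $q$, then $q$ divides an odd multiple of $Q$, and we take that multiple as $m$. If $2Q$ divides $q$, the inverse $m$ of $b$ modulo $q$ is odd, and $\|m\alpha\|=1/q$. This proves the claim.

Finitely many of the open sets $\{\alpha:\|m\alpha\|<1/Q\}$ therefore cover $\TT$. The corresponding $m$ form a set $\M$ with $\kappa(\M)<1/Q$.

(ii) We use a standard argument of Borsuk--Ulam type; compare \cite{ABF}. On the unit sphere of $\CC^{n+1}$ let
\[
F_m(z)=\sum_{l:\,z_l\ne0}|z_l|^2\,(z_l/|z_l|)^m,\qquad m\in\M .
\]
These functions are continuous, and $F_m(\zeta z)=\zeta^mF_m(z)$ for $|\zeta|=1$. They define a section of the bundle $\bigoplus_{m\in\M}\mathcal O(m)$ over $\CC P^n$. Its top Chern number is $\prod_{m\in\M}m\ne0$, so the section vanishes at some $z$. Apply Lemma~\ref{lem:cell} with $\omega_l=|z_l|^2$ and $e(y_l)=z_l/|z_l|$, after discarding zero weights and merging equal nodes. \qed

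\begin{example}
The set $\M=\{1,3,4,7\}$ has $\kappa=1/5$, so uniform grids need rate $5$. The cell nodes $0,\frac18,\frac12,\frac58$ give rate $4$ in the limit. By Theorem~\ref{thm:main}, this is optimal among averaging rules.
\end{example}

\section{Lower bounds for arbitrary grids}\label{sec:lower}

By rescaling $x$ we assume throughout this section that $2N=1$.

We first describe the idea. If a rule is exact, each measure $\sum_xw_xe(mx/\epsilon)\delta_x$, $m\in\M$, has a spectral gap at the origin. Such a measure must oscillate, by the Sturm--Hurwitz principle; see \cite{EN,MP} for this principle and for the complex-analytic treatment of spectral gaps. For each $m$ separately, this produces a spacing $t$ of the grid with $\|mt/\epsilon\|$ large. We need one spacing that works for all $m$ at once. It exists because, below rate $4$, the Cauchy transforms of all these measures have the same modulus on the real line. They are then related as in the phase retrieval problem \cite{Akutowicz}, and a single subharmonic function controls all their phases.

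The first step removes $\epsilon$ and the error by passing to a limit in which the fast variable is a separate coordinate.

\begin{lemma}\label{lem:limit}
Suppose that there are averaging rules $(X_j,w_j)$, for parameters $\epsilon_j$, with $\rho(X_j)\le\rho$ and $E(X_j,w_j)\to0$. Then there is a positive measure $\mu$ on $\RR\times\TT$ with $\sup_t\mu((t,t+1)\times\TT)<\infty$ and the following two properties.

{\rm(a)} The number $Z(r)$ of points of its support in $[-r,r]\times\TT$ is at most $2\rho r+o(r)$.

{\rm(b)} For $m\in\pm\M\cup\{0\}$ and $\hat c\in C_c^\infty(-\frac12,\frac12)$,
\begin{equation}\label{eq:exact}
\int|c(x)|^2e(my)\,d\mu(x,y)=\delta_{m0}\|c\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_j$ put the weight of $x\in X_j$ at the point $(x,x/\epsilon_j)$. By \eqref{eq:B}, all translates of $\mu_j$ in the $x$ variable satisfy \eqref{eq:exact} up to an error $E(X_j,w_j)\|c\|_2^2$. The case $m=0$ shows that they lie in
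\[
\mathcal K=\{\mu\ge0:\ \mu((t,t+1)\times\TT)\le C\text{ for all }t\}
\]
for a fixed $C$. This set is compact and metrizable in the vague topology, and the left side of \eqref{eq:exact} is continuous on it. Let $\Phi(\mu)\le\infty$ be the number of points of the support of $\mu$ in $(0,1)\times\TT$. The function $\Phi$ is lower semicontinuous.

Choose intervals $[t_j,t_j+r_j+1]$, with $r_j\to\infty$, that contain at most $(\rho+o(1))r_j$ points of $X_j$. Let $\mathbb P_j$ be the law of the translate of $\mu_j$ by $-t$, where $t$ is uniform in $[t_j,t_j+r_j]$. Then $\int\Phi\,d\mathbb P_j\le\rho+o(1)$.

A subsequential weak limit $\mathbb P$ is translation invariant and has $\int\Phi\,d\mathbb P\le\rho$. Every measure in its support satisfies \eqref{eq:exact}. By Birkhoff's ergodic theorem, the averages of $\Phi$ over the translates of $\mu$ by $t\in[-r,r]$ converge for $\mathbb P$-almost every $\mu$, and the limit has expectation at most $\rho$. Choose $\mu$ in the support of $\mathbb P$ for which the limit is at most $\rho$. It satisfies (a).
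\end{proof}

Fix such a measure $\mu$. By (a) it is purely atomic. Several atoms may lie above the same $x$, since the clusters of $X_j$ can collapse in the limit. Let $k(x)$ be the number of atoms above $x$, and call $x$ a \emph{site} if $k(x)\ge1$. Put
\[
r_m(x)=\int_{\{x\}\times\TT}e(my)\,d\mu .
\]

\begin{lemma}\label{lem:cauchy}
For $m\in\pm\M$ there is a meromorphic function $G_m$ on $\CC$, holomorphic off the sites, such that $G_m(z)=r_m(x)/(x-z)+O(1)$ near each site $x$. It satisfies $G_{-m}(z)=\overline{G_m(\bar z)}$ and, for every $0<\beta<1$,
\begin{equation}\label{eq:decay}
|G_m(z)|\le C_\beta\,e^{-2\pi\beta|\im z|}/|\im z| .
\end{equation}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:gap}
\sum_xr_m(x)\psi(x)=0\qquad\text{whenever }\hat\psi\in C_c^\infty(-1,1).
\end{equation}
Choose $c$ as in \eqref{eq:exact}, with $\hat c\ge0$, so that the Fourier transform of $|c|^2$ is positive on the support of $\hat\psi$. Then $\psi$ is the convolution of $|c|^2$ with a Schwartz function. Thus \eqref{eq:gap} follows from \eqref{eq:exact} for the translates of $c$.

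Take such a $\psi$ with $\psi(0)=1$, extended to an entire function, and set
\[
G_m(z)=\sum_xr_m(x)\frac{\psi(x-z)}{x-z}.
\]
The series converges locally uniformly off the sites and has the stated principal parts. For two choices of $\psi$, the Fourier transform of $x\mapsto(\psi_1-\psi_2)(x-z)/(x-z)$ lies in $C_c^\infty(-1,1)$. By \eqref{eq:gap}, $G_m$ does not depend on the choice. A real $\psi$ gives the symmetry.

For $\im z>0$, choose $\hat\psi$ supported in $(-1,-\beta)$. Integration by parts gives
\[
|\psi(x-z)|\le C_\beta(1+|x-\operatorname{Re}z|)^{-2}e^{-2\pi\beta\im z},
\]
and \eqref{eq:decay} follows. The symmetry then gives it in the lower half-plane.
\end{proof}

Decay of this kind requires many poles. We use Jensen's formula in the following form.

\begin{lemma}\label{lem:jensen}
Let $u$ be locally a difference of subharmonic functions on $\CC$, and let $\sigma=-\frac1{2\pi}\Delta u$. Let $d>0$, and suppose that for every $0<\beta<1$,
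\[
u(z)\le C_\beta-2\pi d\beta|\im z|-d\log|\im z| .
\]
If $\sigma(\{|z|\le r\})\le Kr+o(r)$, then $K\ge4d$.
\end{lemma}

\begin{proof}
Let $U(r)$ be the mean of $u$ on the circle $|z|=r$. The mean of $|\im z|$ is $2r/\pi$, so $U(r)\le C_\beta'-4d\beta r$ for $r\ge1$. Jensen's formula gives
\[
U(r)=U(1)-\int_1^r\sigma(\{|z|\le t\})\,\frac{dt}t\ge-Kr-o(r).
\]
Let $r\to\infty$ and then $\beta\to1$.
\end{proof}

The threshold $4$ comes from the next lemma.

\begin{lemma}\label{lem:modulus}
If $\rho<4$, then $|G_m|$ on $\RR$, and $|r_m(x)|$ at each site, do not depend on $m\in\pm\M$.
\end{lemma}

\begin{proof}
Let $H=G_mG_{-m}-G_{m'}G_{-m'}$. At a site $x$ it has a pole of order at most two, and the coefficient of $(x-z)^{-2}$ is $|r_m(x)|^2-|r_{m'}(x)|^2$. This coefficient vanishes when $k(x)=1$. So the order of the pole is always at most $k(x)$.

If $H\not\equiv0$, apply Lemma~\ref{lem:jensen} to $u=\log|H|$, with $d=2$ and $K=2\rho$. It gives $\rho\ge4$. Hence $H\equiv0$. Both statements follow, since $G_mG_{-m}=|G_m|^2$ on $\RR$.
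\end{proof}

Assume now that $\rho<4$ and that the $r_m(x)$ do not all vanish. The functions $G_m$ then have a common nonempty set $X_0$ of poles. Define
\begin{equation}\label{eq:u}
u=\max_{m\in\pm\M}\log|G_m|,\qquad \nu=\frac1{2\pi}\Delta u+\sum_{x\in X_0}\delta_x .
\end{equation}
The function $u$ is subharmonic off $X_0$, and $u+\log|z-x|$ is subharmonic near each $x\in X_0$. Thus $\nu$ is a positive measure. For $x\in X_0$, define $\gamma_m(x)\in\TT$ by $r_m(x)=|r_m(x)|\,e(\gamma_m(x))$.

\begin{lemma}\label{lem:kink}
If $x<x'$ are consecutive points of $X_0$ and $J=(x,x')$, then
\[
1-\nu(J)\le2\min_{m\in\M}\|\gamma_m(x')-\gamma_m(x)\| .
\]
\end{lemma}

\begin{proof}
If one of the $G_m$ vanishes at a point of $J$, then all of them do, and $\nu(J)\ge1$. Otherwise the functions $g_m(z)=(z-x)(x'-z)G_m(z)$ are holomorphic and have no zeros near $[x,x']$. Their values at the endpoints are $-(x'-x)r_m(x)$ and $(x'-x)r_m(x')$. If $\theta_m$ is a continuous argument of $g_m$ on $[x,x']$, it follows that
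\begin{equation}\label{eq:turn}
\int_J|\theta_m'|\ge\pi\bigl(1-2\|\gamma_m(x')-\gamma_m(x)\|\bigr).
\end{equation}

By Lemma~\ref{lem:modulus}, $a(s)=\log|g_m(s)|$ does not depend on $m$ for $s\in J$. The Cauchy--Riemann equations give $\log|g_m(s+it)|=a(s)-t\theta_m'(s)+O(t^2)$. Since $\theta_{-m}'=-\theta_m'$, the function $v=\max_m\log|g_m|$ satisfies
\[
v(s+it)=a(s)+|t|\,b(s)+O(t^2),\qquad b=\max_{m\in\M}|\theta_m'| .
\]
Near $J$ we have $\nu=\Delta v/(2\pi)$. Test this identity against $\phi(s)\chi(t/\delta)$, where $\phi\in C_c^\infty(J)$, $\chi\in C_c^\infty(\RR)$ and $\chi(0)=1$, and let $\delta\to0$. We find that the restriction of $\nu$ to $J$ is $b(s)\,ds/\pi$. The lemma now follows from \eqref{eq:turn}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The converse statement is in Lemma~\ref{lem:uniform}. Put $\kappa'=\max\{\kappa,1/4\}$, so that the hypothesis reads $\rho<1/\kappa'$. If no $\eta$ exists, Lemma~\ref{lem:limit} supplies a measure $\mu$. We show that $\rho\ge1/\kappa'$, which is a contradiction.

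\emph{Case 1: the $r_m(x)$ do not all vanish.} We claim that consecutive points $x,x'$ of $X_0$ satisfy
\begin{equation}\label{eq:claim}
2\min_{m\in\M}\|\gamma_m(x')-\gamma_m(x)\|\le\kappa'\,\bigl(k(x)+k(x')\bigr).
\end{equation}
If $k(x)+k(x')\ge4$, the right side is at least $1$ and there is nothing to prove. If each site has one atom, at heights $y$ and $y'$, then $\gamma_m(x')-\gamma_m(x)=m(y'-y)$, because the masses are positive. In that case \eqref{eq:claim} follows from the definition of $\kappa$.

In the remaining case one site, say $x$, has one atom at height $y$. The other has atoms at heights $y_1,y_2$ with masses $\omega_1\ge\omega_2>0$. By Lemma~\ref{lem:modulus}, $|\omega_1+\omega_2e(m(y_2-y_1))|$ does not depend on $m$. Hence $\|m(y_2-y_1)\|$ does not depend on $m$, and so it is at most $\kappa$. A nonzero sum of two vectors is at least as close in direction to the longer one as to the shorter. Therefore $\|\gamma_m(x')-my_1\|\le\kappa/2$ for every $m\in\M$. Choosing $m$ with $\|m(y_1-y)\|\le\kappa$ bounds the left side of \eqref{eq:claim} by $3\kappa$. This proves the claim.

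Let $\sigma=\sum_{x\in X_0}\delta_x-\nu$. Sum Lemma~\ref{lem:kink} and \eqref{eq:claim} over the intervals $J$ between consecutive points of $X_0\cap[-r,r]$. Since $\nu\ge0$, we get
\[
\sigma(\{|z|\le r\})\le1+\sum_J\bigl(1-\nu(J)\bigr)\le1+2\kappa'Z(r)\le4\kappa'\rho\,r+o(r).
\]
By \eqref{eq:decay}, Lemma~\ref{lem:jensen} applies with $d=1$ to the function $u$ in \eqref{eq:u}. It gives $\kappa'\rho\ge1$.

\emph{Case 2: $r_m(x)=0$ for all sites and all $m\in\M$.} We show that every site has $k(x)\ge1/\kappa'$. This is clear if $k(x)\ge4$, and $k(x)=1$ is impossible. If $k(x)=2$, the heights satisfy $\|m(y_1-y_2)\|=1/2$ for all $m\in\M$, so $\kappa=1/2$.

If $k(x)=3$, then $|\omega_1+\omega_2e(m(y_2-y_1))|=\omega_3$. So $\|m(y_2-y_1)\|$ does not depend on $m$, and the same holds for the other two pairs. One of these three distances is at least $1/3$. Otherwise the points $my_l$ would lie in an arc shorter than $1/3$, and $r_m(x)$ could not vanish. Thus $\kappa\ge1/3$.

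It remains to count the sites, using \eqref{eq:exact} with $m=0$. The ratio $|c(x)|^2/\|c\|_2^2$ can be made arbitrarily close to $1$, so each site carries mass at most $1$. Integrating \eqref{eq:exact} over the translates of one $c$ by $t\in[-r,r]$ gives $\mu([-r,r]\times\TT)=2r+O(1)$. Hence $Z(r)\ge2r/\kappa'-O(1)$, and again $\rho\ge1/\kappa'$. \qed

\subsection{Proof of Theorem \ref{thm:AP}}

Without positive weights we count dimensions instead. We localize to long intervals, as in proofs of Landau's theorem \cite{Landau,NO}. This produces a version of the matrices in Haemers' rank bound \cite{Haemers}. The final count adapts the submodularity argument of Blasiak, Kleinberg and Lubetzky \cite{BKL} for index coding on circulant graphs.

We use the following standard facts \cite[Appendix A]{BO}, \cite[Chapter V]{Takesaki}. A tracial ultraproduct of matrix algebras is a von Neumann algebra with a faithful normal finite trace $\tau$. If the orthogonal projection onto a closed subspace $V$ belongs to the algebra, write $\dim V$ for its trace. This dimension is monotone, and
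\begin{equation}\label{eq:modular}
\dim\overline{V+W}+\dim(V\cap W)=\dim V+\dim W .
\end{equation}
The range and the kernel of an idempotent $P$ have dimensions $\tau(P)$ and $\tau(1)-\tau(P)$.

\begin{lemma}\label{lem:idem}
Suppose that $X$ determines the mean. Then there is such an algebra, with $\tau(1)=\rho(X)$, that contains idempotents $P_m$, $m\in\ZZ$, satisfying
\[
\tau(P_m)=1,\qquad P_mP_{m'}=0\quad\text{if }m'-m\in\pm\M .
\]
\end{lemma}

\begin{proof}
Let $S:\B\to\ell^2(X)$ be restriction, and let $U$ be multiplication by $e(x/\epsilon)$ on $\ell^2(X)$. By \eqref{eq:stable}, the map $f^\epsilon|_X\mapsto\bar f$ extends to a bounded operator $T:\ell^2(X)\to\B$. Thus $TU^mS=\delta_{m0}I$ for $m\in\pm\M\cup\{0\}$.

Choose intervals $I_j$ with $|I_j|\to\infty$ and $\#(X\cap I_j)/|I_j|\to\rho(X)$. Let $\chi_j$ be the projection onto $\ell^2(X\cap I_j)$. Let $\Pi_j$ be the projection of $\B$ onto the span of the orthonormal functions $\sin\pi(x-l)/(\pi(x-l))$, $l\in\ZZ\cap I_j$. In the Hilbert--Schmidt norm,
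\[
\|(1-\chi_j)S\Pi_j\|_{HS}^2\le C\sum_{l\in\ZZ\cap I_j}\ \sum_{x\in X\setminus I_j}(1+|x-l|)^{-2}=o(|I_j|).
\]
It follows that
\[
\|\Pi_jTU^m\chi_jS\Pi_j-\delta_{m0}\Pi_j\|_{HS}^2=o(|I_j|),\qquad m\in\pm\M\cup\{0\}.
\]

Consider the uniformly bounded operators $P_{m,j}=\chi_jU^mS\Pi_jTU^{-m}\chi_j$ on $\ell^2(X\cap I_j)$. Since $U$ commutes with $\chi_j$, the last estimate shows that
\[
\|P_{m,j}P_{m',j}-\delta_{mm'}P_{m,j}\|_{HS}^2=o(|I_j|),\qquad m'-m\in\pm\M\cup\{0\}.
\]
With the Cauchy--Schwarz inequality it also gives
\[
\operatorname{tr}P_{m,j}=\operatorname{tr}(\Pi_jT\chi_jS\Pi_j)=|I_j|+o(|I_j|).
\]
In particular $\rho(X)>0$. Take the ultraproduct with trace $\tau=\lim\operatorname{tr}/|I_j|$, and let $P_m$ be the class of $(P_{m,j})_j$.
\end{proof}

If $h$ is even, all harmonics are odd and $\kappa=1/2$. The idempotent $P_0+P_a$ has trace $2$, so $\rho(X)\ge2$.

Let $h$ be odd, and put $\ell=(p-n+1)/2$. This is an integer, $h$ is invertible modulo $p$, and $h\ell=a+p(h-1)/2\equiv a\pmod p$. Consequently
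\begin{equation}\label{eq:arc}
\M\equiv h\cdot\{\ell,\ell+1,\dots,p-\ell\}\pmod p .
\end{equation}
For $i\in\ZZ/p\ZZ$ let $Q_i=P_m$, where $0\le m<p$ and $m\equiv hi$. Since $p-\M=\M$, an integer in $(-p,p)$ that is congruent to an element of $\M$ belongs to $\pm\M$. Therefore
\begin{equation}\label{eq:Q}
Q_iQ_{i'}=0\qquad\text{if }i'-i\in\{\ell,\dots,p-\ell\}\pmod p .
\end{equation}

Let $V_i$ be the range of $Q_i$. For $1\le t\le p$, let $R(t)$ be the average over $i$ of $\dim\overline{V_i+\dots+V_{i+t-1}}$. Applying \eqref{eq:modular} to two neighboring blocks gives $R(t+1)+R(t-1)\le2R(t)$. We have $R(1)=1$. By \eqref{eq:Q}, $V_i\cap V_{i+\ell}=\{0\}$, so $R(\ell+1)\ge2$. Write $p=q\ell+s$ with $0\le s<\ell$; here $q\ge2$. Concavity gives
\[
R(s+1)\ge1+s/\ell .
\]

By \eqref{eq:Q} again, $Q_{i+s+\ell}+Q_{i+s+2\ell}+\dots+Q_{i+s+(q-1)\ell}$ is an idempotent of trace $q-1$ whose kernel contains $V_i,\dots,V_{i+s}$. Averaging over $i$, we obtain
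\[
\rho(X)\ge q-1+R(s+1)\ge p/\ell=\frac{2p}{p-n+1}.
\]

Finally, let $h'$ be the inverse of $h$ modulo $p$. By \eqref{eq:arc}, the choice $\alpha=h'/p$ shows that $\kappa\ge\ell/p$. The bound just proved, applied to the grids of Lemma~\ref{lem:uniform} as $\epsilon\to0$, shows that $\kappa\le\ell/p$. \qed

\section{Conclusions}\label{sec:conc}

The grids of \cite{EF} have optimal density for reconstructing a two-scale function, but its mean can be found from fewer samples. When the harmonics form an arithmetic progression, the limiting rate is $1/\kappa$ for every stable method. For an arbitrary finite set of harmonics, averaging with positive weights needs rate at least $\min\{1/\kappa,4\}$. For such rules, clustering therefore saves nothing asymptotically below four samples per macroscale Nyquist interval. With four samples it can save an arbitrarily large factor.

Three questions remain. The constant $\eta$ in Theorem~\ref{thm:main} comes from compactness, and we have no explicit value for it. We do not know the critical rate for a general set with $\kappa<1/4$. We also do not know whether the bound $\min\{1/\kappa,4\}$ holds for every grid that determines the mean, since its proof uses the positivity of the weights.

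\end{document}
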